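\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb R}
\newcommand\cA{\mathcal A}
\newcommand\cH{\mathcal H}
\newcommand\cG{\mathcal G}
\newcommand\cN{\mathcal N}
\newcommand\one{\mathbf 1}
\let\eps\varepsilon
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{Freezing the past: exact finite-dimensional Hamilton-Jacobi equations for optimal control with short memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value function $v(x,z)$ of a control problem governed by
\[\dot y(t)=F\Big(y(t),u(t),\int_0^{\infty}A(s)y(t-s)\,ds\Big),\qquad y(0)=x,\quad y(-s)=z(s),\]
as a function of $x\in\R^d$ alone, the past $z$ being frozen. The data are bounded and smooth, and the Hamiltonian is smooth, coercive and uniformly convex on a suitable ball of momenta. Suppose that $A$ is supported in $[0,\eps]$, with $\eps$ small in terms of the data and of $\|A\|_{L^1}$. We prove that, whatever the shape of $A$, each slice $v(\cdot,z)$ solves a convex Hamilton-Jacobi equation in $\R^d$ and is exactly the value function of a problem without memory. One slice determines all the others. In finite horizon, the same Hamiltonian serves for all bounded terminal costs with a given Lipschitz constant. The equation persists for kernels with tails of order $e^{-s/\eps}$, as long as $|x|$ and $\|z\|_{H^1}$ are less than $e^{c/\eps}$. Conversely, if the short rescalings of a scalar kernel that is eventually of one sign always give such an equation in finite horizon, then the kernel has an exponential moment.
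\end{abstract}

\section{Introduction}

When a controlled system has memory, its whole past is a state variable, and dynamic programming leads to an equation in infinite dimensions. G.~Carlier and R.~Tahraoui \cite{CT} considered the dynamics
\begin{equation}\label{state}
\dot y(t)=F\Big(y(t),u(t),\int_0^{\infty}A(s)y(t-s)\,ds\Big),\quad t>0,
\end{equation}
with $y(0)=x\in\R^d$ and $y(-s)=z(s)$ for $s>0$, and the value function
\begin{equation}\label{value}
v(x,z):=\inf_u\int_0^\infty e^{-\lambda t}L(y(t),u(t))\,dt .
\end{equation}
They chose to treat the present $x$ and the past $z\in L^2$ as independent variables. For $A\in H^1\cap L^1$ they characterized $v$ as the viscosity solution of
\begin{equation}\label{hjb}
\lambda v+H\Big(x,\int_0^\infty Az,\nabla_xv\Big)+\langle D_zv,\dot z\rangle=0\quad\text{if }z(0)=x .
\end{equation}
For later developments we refer to A.~Plaksin \cite{P}, J.~Zhou \cite{Z}, and F.~de~Feo, S.~Federico and A.~\'Swi\c{e}ch \cite{FFS}.

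\smallskip

The independence of $x$ and $z$ suggests a question: \emph{if the past is frozen, does the slice $x\mapsto v(x,z)$ satisfy a Hamilton-Jacobi equation of its own?} There are reasons to expect that it does not. Trajectories leave the slice at once, equation \eqref{hjb} contains a derivative transversal to it, and \eqref{hjb} is written at only one of its points. Since a single function solves many equations, we ask more. Let
\begin{equation}\label{valueT}
v_g(T,x,z):=\inf_u\Big\{\int_0^Te^{-\lambda t}L(y(t),u(t))\,dt+e^{-\lambda T}g(y(T))\Big\}.
\end{equation}
We look for a Hamiltonian $\cH$, \emph{independent of $g$}, such that for fixed $z$
\begin{equation}\label{red}
\partial_Tv_g+\lambda v_g+\cH(T,x,z,\nabla_xv_g)=0
\end{equation}
in the viscosity sense for all $T>0$, in particular after singularities have formed.

\smallskip

Our main result is that such a Hamiltonian exists, and is uniformly convex, when the memory is short. We work under the smoothness, coercivity and convexity assumptions (H1)--(H2) below, which are stronger than those of \cite{CT}, and with terminal costs of a given Lipschitz constant. We need no convexity in the state and no smallness of $\|A\|_{L^1}$. If $A$ is supported in a sufficiently short interval $[0,\eps]$, then:
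\begin{itemize}
\item every slice solves \eqref{red}, and is exactly the value function of a control problem in $\R^d$ without memory;
\item any slice of $v$ is obtained from any other by solving one Cauchy problem in $\R^d$, so that \eqref{hjb} is solved by two $d$-dimensional equations;
\item if $v_g(T,\cdot,z)\le v_{g'}(T,\cdot,z)$ for \emph{one} past $z$, then $v_g(T+S,\cdot,z')\le v_{g'}(T+S,\cdot,z')$ for \emph{every} past $z'$ and all $S\ge C\sqrt\eps\,\|z-z'\|_{L^2}$.
\end{itemize}
Theorems \ref{t1} and \ref{t2} also allow exponential tails, under size restrictions of order $e^{c/\eps}$. Theorem \ref{t3} shows that, for scalar kernels which are eventually of one sign, an exponential moment is necessary as well as sufficient for \eqref{red} to hold at small scales.

\smallskip

Finite-dimensional reductions of Bellman equations with memory have mostly been sought by writing $v$ as a function of finitely many moments of $z$. This is done in \cite[Section 6.1]{CT} for $A(s)=e^{-\delta s}$, and by I.~Elsanosi, B.~\O ksendal and A.~Sulem \cite{EOS} and B.~Larssen and N.~H.~Risebro \cite{LR} for stochastic problems of special structure. The method extends to exponential polynomials, and gives approximations for other kernels, see S.~Federico and P.~Tankov \cite{FT}. The transformation of T.~Guinn \cite{G} removes a pointwise delay, but in a dimension that grows with the horizon. To our knowledge, no exact reduction of the Bellman equation was known for nonlinear dynamics and kernels of arbitrary shape.

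Two of our tools have well-known antecedents. The weighted contraction of Proposition \ref{cauchy} comes from the theory of small delays of Yu.~Ryabov, R.~Driver and C.~Chicone (see \cite{D,Ch}), and of nonlocal center manifolds \cite{FS}. Lemma \ref{energy} is a discounted form of the Noether identity of B.~Bakker and A.~Scheel \cite{BS}, who found a Hamiltonian structure for small solutions of nonlocal Euler-Lagrange equations. The closest work in control is that of E.~Fridman \cite{F}, who used invariant manifolds to split smooth solutions of Hamilton-Jacobi equations for singularly perturbed ordinary differential equations. These works concern trajectories or smooth solutions. To reach global minima and nonsmooth value functions we need the convexity of $\cH$, uniformly in the horizon. Equation \eqref{red} may also be seen as a nonlinear counterpart of the time-convolutionless equations of physics \cite{BP}.

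\smallskip

Section \ref{s2} contains the assumptions and the first-order conditions. In Section \ref{s3} we study the extremals. The reduction is proved in Section \ref{s4} and its converse in Section \ref{s5}. Section \ref{s6} treats a pointwise delay and discusses the limits of the results.

\section{Assumptions and preliminaries}\label{s2}

\subsection{The control problem}

Controls are measurable functions with values in a compact metric space $K$. We fix $\lambda\ge0$ and $N,a>0$, and denote by $\cG$ the set of bounded $N$-Lipschitz functions on $\R^d$. If $\lambda>0$, and only then, we allow $T=\infty$ and set $v_g(\infty,x,z):=v(x,z)$. For $(x,m,p)\in\R^d\times\R^k\times\R^d$ let
\[H(x,m,p):=\max_{u\in K}\{-L(x,u)-p\cdot F(x,u,m)\}.\]
In Sections \ref{s2} to \ref{s4} we assume:
\begin{itemize}
\item \textbf{(H1)} $F$, $L$ and their derivatives of order at most $2$ in $(x,m)$ are bounded and continuous.
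\item \textbf{(H2)} There are $R>N$ and $\kappa>0$ such that
\[\inf_{x,m,\,|p|=R}H>H_N:=\sup_{x,m,\,|p|\le N}H .\]
On $\{|p|<R+3\}$, $H$ is $C^3$ with bounded derivatives and $H_{pp}\ge\kappa I$.
\item \textbf{(H3)} $A\in L^2(\R_+,\R^{k\times d})$ and $\int_0^\infty e^{s/\eps}|A(s)|\,ds\le a$, where $|\cdot|$ is the operator norm.
\end{itemize}
For example, (H1)--(H2) hold for $F=u+f(x,m)$ and $L=\frac12|u|^2+L_0(x)$, if $f$ and $L_0$ are bounded in $C^3$ and $K$ is a large closed ball.

The number $\eps$ measures the length of the memory. By \emph{the data} we mean $d,k,\lambda,a$ and the constants and bounds in (H1)--(H2). The letter $C$ denotes constants that depend only on the data.

\smallskip

The memory term in \eqref{state} is $m=\cA y+\Gamma z$, where
\[\cA y(t):=\int_0^tA(s)y(t-s)\,ds,\qquad \Gamma z(t):=\int_0^\infty A(t+s)z(s)\,ds .\]
The function $\Gamma z$ is continuous and bounded by $\|A\|_{L^2}\|z\|_{L^2}$. By \cite[Propositions 1 and 2]{CT}, equation \eqref{state} has a unique solution, which on bounded intervals is Lipschitz in $(x,z)$, uniformly in $u$. Hence $v_g$ is locally Lipschitz on $[0,\infty)\times\R^d\times L^2$. The adjoint of $\cA$ in $L^2((0,T),e^{-\lambda t}dt)$ is
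\[\cA^*f(t):=\int_0^{T-t}e^{-\lambda s}A(s)^\top f(t+s)\,ds .\]

\subsection{First-order conditions}

Fix a smooth function $\chi$ with compact support in $\{|p|<R+3\}$ and equal to $1$ for $|p|\le R+2$. Set
\[h:=\chi(p)H,\qquad \ell:=p\cdot h_p-h .\]
Then $h$ is bounded in $C^3$ and $\ell$ is bounded in $C^2$. The \emph{extremal system} is
\begin{equation}\label{ext}
\dot y=-h_p(w),\qquad \dot p=\lambda p+h_x(w)+\cA^*h_m(w),\qquad w:=(y,\cA y+\Gamma z,p).
\end{equation}

\begin{prop}\label{pmp}
Let $g\in\cG$ be bounded in $C^2$, $0<T<\infty$ and $(x,z)\in\R^d\times L^2$. There are Lipschitz functions $y,p$ on $[0,T]$, and a function $J\ge v_g$ which equals $v_g$ at $(T,x,z)$ and is differentiable there, such that:
\begin{enumerate}
\item $y(0)=x$, $|\dot y|\le C$, $|p(T)|\le N$ and $|\dot p(t)|\le C(1+\max_{[t,T]}|p|)$;
\item if $|p|\le R+2$ on $[t_1,T]$, then \eqref{ext} holds and $-\ell(w)\le H_N$ on $[t_1,T]$;
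\item if $|p|\le R+2$ on $[0,T]$, then at $(T,x,z)$ we have $\nabla_xJ=p(0)$ and
\begin{align*}
\langle D_zJ,\zeta\rangle&=-\int_0^Te^{-\lambda t}h_m(w)\cdot\Gamma\zeta\,dt,\\
\partial_TJ+\lambda J&=-e^{-\lambda T}h(w(T))+\lambda\int_0^Te^{-\lambda t}\ell(w)\,dt .
\end{align*}
\end{enumerate}
\end{prop}

\begin{proof}
We use relaxed controls, that is, measurable families $(\mu_t)$ of probability measures on $K$ against which $F$ and $L$ are averaged. They form a weak-$*$ compact set in which ordinary controls are dense \cite{Wa}. By Ascoli's theorem and uniqueness for the state equation, the cost is continuous on this set. So the infimum \eqref{valueT} is unchanged, and is attained at some $\mu$, with trajectory $y$. Let $p$ solve the backward linear Volterra equation
\begin{equation}\label{adj}
\dot p=\lambda p-L_x-F_x^\top p-\cA^*(F_m^\top p),\qquad p(T)=\nabla g(y(T)),
\end{equation}
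with coefficients evaluated along $(y,\mu,m)$. The first assertion is clear.

Replace $(x,z,\mu)$ by $(x+\xi,z+\zeta,\mu+\theta(\nu-\mu))$, where $\theta\in[0,1]$ and $\nu$ is a relaxed control. By Gronwall's lemma, up to an error $O(|\xi|^2+\|\zeta\|_{L^2}^2+\theta^2)$, the trajectory changes by the solution of
\[\dot\eta=F_x\eta+F_m(\cA\eta+\Gamma\zeta)+\theta\int_KF\,d(\nu_t-\mu_t),\qquad\eta(0)=\xi .\]
Integrate the derivative of $e^{-\lambda t}p\cdot\eta$. The terms with $\cA$ and $\cA^*$ cancel, and we find that, up to the same error, the cost changes by
\begin{equation}\label{var}
p(0)\cdot\xi+\int_0^Te^{-\lambda t}\Big(F_m^\top p\cdot\Gamma\zeta+\theta\int_K(L+p\cdot F)\,d(\nu_t-\mu_t)\Big)dt .
\end{equation}
By optimality, for a.e.\ $t$ the measure $\mu_t$ is carried by the maximizers in the definition of $H(w(t))$. For such a maximizer $u$, the function $-L(\cdot,u)-p\cdot F(\cdot,u,\cdot)$ touches $H$ from below at $w(t)$. If $|p(t)|\le R+2$, this gives
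\begin{equation}\label{env}
F=-h_p,\qquad L_x+F_x^\top p=-h_x,\qquad F_m^\top p=-h_m,\qquad L=\ell .
\end{equation}
Since $\cA^*f(t)$ only involves $f$ on $[t,T]$, and $-L\le H(\cdot,\cdot,0)\le H_N$, the second assertion follows.

Extend $\mu$ after $T$ by a constant control that is a maximizer for $H(w(T))$. Let $J(T',x',z')$ be the cost of this control, and $y'$ its trajectory from $(x',z')$. Then
\[J(T',x',z')-J(T,x',z')=\int_T^{T'}e^{-\lambda t}\big(L+\nabla g(y')\cdot F-\lambda g(y')\big)\,dt .\]
As $(t,x',z')\to(T,x,z)$, with $t$ outside a null set, the integrand tends to $-e^{-\lambda T}(H(w(T))+\lambda g(y(T)))$. With \eqref{var} and \eqref{env}, this proves the differentiability of $J$ and the third assertion.
\end{proof}

\section{The extremal system}\label{s3}

\subsection{On the Cauchy problem}

System \eqref{ext} is both retarded and advanced. For short memory, its solutions are nevertheless determined by $(x,z)$ and the initial momentum.

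\begin{prop}\label{cauchy}
There is $\gamma\ge1$, depending only on the data, such that the following holds if $8\gamma\eps\le1$. For $0\le T<\infty$, $z\in L^2$ and $x,q\in\R^d$, system \eqref{ext} has a unique solution $Y=(y,p)$ on $[0,T]$ with $Y(0)=(x,q)$. The triple $w(t)$ is continuous in $(t,T,x,z,q)$ and $C^2$ in $(x,q)$. Writing $\partial$ for derivatives in $(x,q)$, we have
\begin{equation}\label{der}
|\partial^jw(t)|+|\partial^j\dot Y(t)|\le Ce^{j\gamma t},\qquad j=1,2 .
\end{equation}
If $w'$ corresponds to the same $(x,z,q)$ and to a horizon $T'\ge T$, then
\begin{equation}\label{hor}
|w'(t)-w(t)|\le Ce^{-\gamma(T-t)},\qquad 0\le t\le T .
\end{equation}
\end{prop}

\begin{proof}
Write the problem as $Y(t)=(x,q)+\int_0^t\cN(Y)$, where $\cN$ is a $C^2$ map of $C([0,T],\R^{2d})$ into itself. Let $\|f\|_\beta:=\sup_{[0,T]}e^{-\beta t}|f(t)|$. For $0\le\beta\le1/\eps$, both $\cA$ and $\cA^*$ have norm at most $a$ for $\|\cdot\|_\beta$. Hence there is $\Lambda\ge1$, depending only on the data, with $\|D\cN(Y)U\|_\beta\le\Lambda\|U\|_\beta$ for these $\beta$. Set $\gamma:=2\Lambda$. In the same way,
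\[\|D^2\cN(Y)(U,V)\|_{2\gamma}\le C\|U\|_\gamma\|V\|_\gamma .\]
Integration from $0$ has norm at most $1/\beta$. The fixed point map is therefore a $\frac12$-contraction for both $\|\cdot\|_\gamma$ and $\|\cdot\|_{2\gamma}$. This gives existence and uniqueness, and the implicit function theorem gives $C^2$ dependence on $(x,q)$. Differentiating the equation once and twice yields $\|\partial Y\|_\gamma\le C$ and $\|\partial^2Y\|_{2\gamma}\le C$. Since $\dot Y=\cN(Y)$, estimate \eqref{der} follows.

Let $Y'$ correspond to $(T',x,z',q)$ with $T'\ge T$. On $[0,T]$ it solves the equation of $Y$, with $\cN$ perturbed by at most $C\|\Gamma(z-z')\|_\infty+C\int_{T-t}^{T'-t}|A|$. Thus
\[\|Y'-Y\|_\gamma\le C\|\Gamma(z-z')\|_\infty+C\sup_{0\le t\le T}e^{-\gamma t}\int_{T-t}^{T'-t}|A| .\]
As $\dot Y$ is locally bounded in all the parameters, this gives the continuity. The last term is at most $Ce^{-\gamma T}$ by (H3), which gives \eqref{hor}.
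\end{proof}

\subsection{An energy identity}

Let
\[b(t):=\Gamma z(t)+\int_0^tA(s)x\,ds\]
be the memory term of a trajectory that stays at $x$. If $z\in H^1$, then $b$ is locally absolutely continuous and
\begin{equation}\label{bdot}
\dot b(t)=A(t)(x-z(0))-\Gamma\dot z(t).
\end{equation}

\begin{lem}\label{energy}
Let $y$ be Lipschitz on $[0,T]$ with $y(0)=x$. Assume that on $[t_1,T]$ the pair $(y,p)$ solves \eqref{ext} and $b$ is absolutely continuous. Then
\[\Big[e^{-\lambda t}h(w)\Big]_{t_1}^T=\int_{t_1}^Te^{-\lambda t}\Big(\lambda\ell(w)+h_m(w)\cdot\big(\dot b+\cA(\one_{[0,t_1]}\dot y)\big)\Big)dt .\]
\end{lem}

\begin{proof}
From $m=b+\cA(y-x)$ we get $\dot m=\dot b+\cA\dot y$. By \eqref{ext},
\[\frac d{dt}\big(e^{-\lambda t}h(w)\big)=e^{-\lambda t}\Big(\lambda\ell(w)+h_m(w)\cdot(\dot b+\cA\dot y)-\dot y\cdot\cA^*h_m(w)\Big).\]
By Fubini's theorem, $e^{-\lambda t}\dot y\cdot\cA^*h_m(w)$ and $e^{-\lambda t}h_m(w)\cdot\cA(\one_{[t_1,T]}\dot y)$ have the same integral over $[t_1,T]$.
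\end{proof}

We will apply this identity after a short time $\tau\in(0,1]$, by which the past has been almost forgotten. The value of $\tau$ will be fixed in Propositions \ref{bound} and \ref{convex} in terms of the data, and the constants $C$ do not depend on it. We set
\[c:=\tau/4,\qquad\rho:=e^{c/\eps},\]
and take $\eps$ so small that
\begin{equation}\label{small}
8\gamma\eps\le1,\qquad\eps\le\tau,\qquad e^{-c/\eps}\le\tau .
\end{equation}
We consider initial states $(x,z)\in\Omega\times Z$ in any of the following three cases.
\begin{itemize}
\item[\textbf{(a)}] $A=0$ on $(\eps,\infty)$. Then $\Omega:=\R^d$ and $Z:=L^2$.
\item[\textbf{(b)}] $F$ does not depend on $m$ for $|x|\ge\rho$. Then $\Omega:=\R^d$ and $Z:=\{\|z\|_{H^1}\le\rho\}$.
\item[\textbf{(c)}] No further assumption. Then $\Omega:=\{|x|<\rho\}$ and $Z:=\{\|z\|_{H^1}\le\rho\}$.
\end{itemize}
Given a path $y$ on $[0,T]$, let $I_y:=\{t\in[\tau,T]:|y(t)|\le\rho\}$ in case (b), and $I_y:=[\tau,T]$ otherwise. For $t\in[\tau,T]\setminus I_y$, the function $h_m$ vanishes in a neighbourhood of $w(t)$.

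\begin{lem}\label{tails}
Let $t_1\ge0$, $|f|\le\one_{[0,t_1]}$ and $\zeta\in L^2$. Then
\begin{align}
\int_{t_1}^\infty(1+t)e^{2\gamma t}|A(t)|\,dt&\le Ce^{-t_1/(2\eps)},\label{e0}\\
\int_{t_1}^\infty e^{2\gamma(t-t_1)}|\cA f(t)|\,dt&\le a\eps,\label{e1}\\
\int_{t_1}^\infty e^{2\gamma t}|\Gamma\zeta(t)|\,dt&\le a\sqrt\eps\,e^{-t_1/(2\eps)}\|\zeta\|_{L^2}.\label{e2}
\end{align}
If $(x,z)\in\Omega\times Z$, $y(0)=x$ and $|\dot y|\le C$, then $b$ is absolutely continuous on $[\tau,T]$ and
\begin{equation}\label{e3}
\int_{I_y}e^{2\gamma t}|\dot b|\,dt\le C\tau .
\end{equation}
\end{lem}

\begin{proof}
We have $e^{2\gamma s}\le e^{s/(4\eps)}$, $1+s\le4e^{s/(4\eps)}$ and $s\le\eps e^{s/(2\eps)}$. With (H3) this gives \eqref{e0}. It also gives \eqref{e1} and \eqref{e2}, because by Fubini's theorem their left-hand sides are at most
\[\int_0^\infty se^{2\gamma s}|A(s)|\,ds\qquad\text{and}\qquad\|\zeta\|_{L^2}\int_{t_1}^\infty\sqrt s\,e^{2\gamma s}|A(s)|\,ds .\]
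In case (a), $b$ is constant on $[\eps,\infty)$. In the other cases, $|x-z(0)|\le C\rho(1+t)$ for $t\in I_y$. Then \eqref{bdot}, \eqref{e0} and \eqref{e2} bound the integral in \eqref{e3} by $C\rho e^{-\tau/(2\eps)}=Ce^{-c/\eps}\le C\tau$.
\end{proof}

\subsection{A bound on the adjoint state}

\begin{prop}\label{bound}
If $\tau$ is small enough and $(x,z)\in\Omega\times Z$, the function $p$ of Proposition \ref{pmp} satisfies $|p|\le R+1$ on $[0,T]$.
\end{prop}

\begin{proof}
Recall that $|p(T)|\le N<R$. Suppose that $T>\tau$ and that $|p|$ takes the value $R$ on $[\tau,T]$. Let $t_1$ be the last such time. Lemma \ref{energy} applies on $[t_1,T]$, and with \eqref{e1} and \eqref{e3} it gives
\[H(w(t_1))\le e^{-\lambda(T-t_1)}H(w(T))-\int_{t_1}^T\lambda e^{-\lambda(t-t_1)}\ell(w)\,dt+C\tau\le H_N+C\tau .\]
For small $\tau$ this contradicts (H2). Hence $|p|<R$ on $[\min(\tau,T),T]$. Going further backward, we have $|\dot p|\le C$ as long as $|p|\le R+1$. It remains to take $C\tau<1$.
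\end{proof}

\section{Hamilton-Jacobi equations for a frozen past}\label{s4}

\subsection{The reduced Hamiltonian}

With $w$ given by Proposition \ref{cauchy}, define
\begin{align}
\cH(T,x,z,q)&:=e^{-\lambda T}h(w(T))-\lambda\int_0^Te^{-\lambda t}\ell(w)\,dt,\label{defH}\\
\langle\Phi(T,x,z,q),\zeta\rangle&:=-\int_0^Te^{-\lambda t}h_m(w)\cdot\Gamma\zeta\,dt,\qquad\zeta\in L^2 .\label{defP}
\end{align}
These functions are continuous. They are computed by a contraction, with no minimization over trajectories, and they do not involve $g$. If $\lambda>0$, then by \eqref{hor}, \eqref{e2} and dominated convergence they converge as $T\to\infty$, uniformly in $(x,z,q)$ for each $\zeta$. The limits define them for $T=\infty$.

\begin{rem}
Let $z\in H^1$, $x=z(0)$ and $|q|\le R+1$. Lemma \ref{energy} with $t_1=0$ gives
\[\cH=H(x,\Gamma z(0),q)+\langle\Phi,\dot z\rangle .\]
Thus $\cH$ extends the Hamiltonian of \eqref{hjb}, once $D_zv$ has been replaced by the function $\Phi$ of $\nabla_xv$.
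\end{rem}

Differentiating \eqref{defH} directly would give bounds that grow exponentially with $T$. The energy identity removes this growth. Let $Q:=\{|q|\le R+1\}$.

\begin{prop}\label{convex}
Let $\tau$ be small enough, $T\in[0,\infty]$, $z\in Z$ and $\|\zeta\|_{L^2}\le c/\sqrt\eps$. Then $G:=\cH-\langle\Phi,\zeta\rangle$ has norm at most $C$ in $C^{1,1}(\Omega\times\R^d)$ as a function of $(x,q)$. Moreover, $G-\frac\kappa4|q|^2$ is convex in $q\in Q$.
\end{prop}

\begin{proof}
Both properties pass to uniform limits, so we may assume $T<\infty$. Let $t_*:=\min(\tau,T)$. By Lemma \ref{energy}, which is not needed if $t_*=T$, we have $G=e^{-\lambda t_*}h(w(t_*))+\mathcal R$ with
\[\mathcal R=-\lambda\int_0^{t_*}e^{-\lambda t}\ell(w)\,dt+\int_{t_*}^Te^{-\lambda t}h_m(w)\cdot\big(\dot b+\cA(\one_{[0,t_*]}\dot y)\big)\,dt-\langle\Phi,\zeta\rangle .\]
Let $0\le j\le2$. By \eqref{der}, the derivatives $\partial^j$ of $h(w(t))$, $\ell(w(t))$ and $h_m(w(t))$ are bounded by $Ce^{2\gamma t}$. Those of $h_m(w(t))$ vanish on $[\tau,T]\setminus I_y$. Also $|\partial^j\dot y|\le C$ on $[0,t_*]$. Finally, on $[\tau,T]$ the function $\dot b$ does not depend on $q$, and is affine in $x$ with derivative $A(t)$. Leibniz's rule, Lemma \ref{tails} and \eqref{small} therefore give
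\[|\partial^j\mathcal R|\le C\tau,\qquad 0\le j\le2 .\]
This proves the $C^{1,1}$ bound.

Integrating the bound \eqref{der} on $\partial^j\dot Y$ from time $0$, and using $\partial^jm=\cA\,\partial^jy$, we obtain
\[\partial_qw(t_*)=(0,0,I)+O(\tau),\qquad\partial_q^2w(t_*)=O(\tau).\]
For $q\in Q$ and small $\tau$, we also have $|p(t_*)|\le e^{\lambda\tau}(R+1+C\tau)<R+2$. Hence
\[\partial_q^2G=H_{pp}(w(t_*))+O(\tau)\ge(\kappa-C\tau)I,\]
and it suffices to take $C\tau\le\kappa/2$.
\end{proof}

We now fix $\tau$, and hence $c$, as required by Propositions \ref{bound} and \ref{convex}. We then fix $\eps_0>0$ such that \eqref{small} holds for all $\eps\le\eps_0$. Both $c$ and $\eps_0$ depend only on the data.

\subsection{The slices are viscosity solutions}

It costs nothing to let the past move slowly. A frozen past corresponds to $\zeta=0$ in the next statement.

\begin{thm}\label{t1}
Assume {\rm(H1)--(H3)} with $\eps\le\eps_0$, and let $\Omega,Z$ be as in {\rm(a)}, {\rm(b)} or {\rm(c)}. Let $T\in[0,\infty]$, $S>0$ and $z,\,z+S\zeta\in Z$, with $\|\zeta\|_{L^2}\le c/\sqrt\eps$. Set
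\[G(s,x,q):=\big(\cH-\langle\Phi,\zeta\rangle\big)(T+s,x,z+s\zeta,q).\]
Then for every $g\in\cG$ the function $W(s,x):=v_g(T+s,x,z+s\zeta)$ is $(R+1)$-Lipschitz in $x\in\Omega$ and is a viscosity solution of
\begin{equation}\label{cp}
\partial_sW+\lambda W+G(s,x,\nabla_xW)=0\qquad\text{in }(0,S)\times\Omega .
\end{equation}
In particular, \eqref{red} holds in $(0,\infty)\times\Omega$ for each $z\in Z$.
\end{thm}

\begin{proof}
\textbf{Step 1}: $T<\infty$ and $g$ is bounded in $C^2$.

Fix $(s,x)\in(0,S)\times\Omega$. As $Z$ is convex, $z+s\zeta\in Z$. Apply Proposition \ref{pmp} at $(T+s,x,z+s\zeta)$. By Proposition \ref{bound}, $q:=p(0)$ belongs to $Q$ and $(y,p)$ solves \eqref{ext} on the whole interval. By uniqueness, $(y,p)$ is the solution used in \eqref{defH} and \eqref{defP}. So $W$ is touched from above at $(s,x)$ by a function which is differentiable there, with gradient
\begin{equation}\label{grad}
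\big(-\lambda W(s,x)-G(s,x,q),\ q\big).
\end{equation}
If a $C^1$ function touches $W$ from below at $(s,x)$, its gradient must be \eqref{grad}. Hence $W$ is a supersolution.

For the same reason, \eqref{cp} holds and $\nabla_xW\in Q$ wherever the locally Lipschitz function $W$ is differentiable, that is, almost everywhere. This gives the Lipschitz bound. Since $G$ is continuous, and convex in $q$ on the convex set $Q$, Jensen's inequality shows that the mollifications of $W$ are subsolutions up to errors that tend to $0$ locally uniformly. By stability, $W$ is a subsolution.

\smallskip
\textbf{Step 2}: the general case.

Mollifying $g\in\cG$ gives elements of $\cG$ as in Step 1, whose value functions converge uniformly, while $G$ is unchanged. Moreover, if $\lambda>0$, then $W$ and $G$ converge uniformly as $T\to\infty$. We conclude by the stability of viscosity solutions.
\end{proof}

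\subsection{An equivalent problem without memory}

With $G$ as in Theorem \ref{t1}, we take $Q$ as a new control set and define
\[\bar F:=-\nabla_qG,\qquad\bar L:=q\cdot\nabla_qG-G .\]

\begin{thm}\label{t2}
Under the assumptions of Theorem \ref{t1}, in case {\rm(a)} or {\rm(b)}, we have for all $g\in\cG$ and $x\in\R^d$
\begin{multline}\label{dpp}
v_g(T+S,x,z+S\zeta)\\
=\inf_{q(\cdot)}\Big\{\int_0^Se^{-\lambda t}\bar L(S-t,\xi(t),q(t))\,dt+e^{-\lambda S}v_g(T,\xi(S),z)\Big\},
\end{multline}
where $q(\cdot)$ is measurable with values in $Q$, $\dot\xi=\bar F(S-t,\xi,q)$ and $\xi(0)=x$. Consequently, for $z,z'\in Z$:
\begin{enumerate}
\item $v_g(\cdot,\cdot,z)$ is the value function of a problem in $\R^d$ without memory, with terminal cost $g$, whose dynamics and running cost do not depend on $g$.
\item If $\lambda>0$, then $v(\cdot,z)$ is the only bounded $(R+1)$-Lipschitz viscosity solution of $\lambda W+\cH(\infty,x,z,\nabla W)=0$ in $\R^d$. It is the value function of an autonomous problem without memory, and it determines $v(\cdot,z')$ through \eqref{dpp}.
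\item If $g,g'\in\cG$ and $cS\ge\sqrt\eps\,\|z-z'\|_{L^2}$, then
\[\sup_x\,(v_g-v_{g'})(T+S,x,z')\le e^{-\lambda S}\sup_x\,(v_g-v_{g'})(T,x,z).\]
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{convex}, $\bar F$ and $\bar L$ are bounded and uniformly Lipschitz in $x$. They are continuous in $(s,x,q)$, because $G$ is continuous and uniformly $C^{1,1}$ in $(x,q)$. For such data it is classical \cite{BC,B} that the value function is the only bounded continuous viscosity solution of the Cauchy problem for the Bellman equation. The Hamiltonian of this equation is
\[\max_{q\in Q}\{-\bar L-p\cdot\bar F\}=\max_{q\in Q}\{G(s,x,q)+\nabla_qG(s,x,q)\cdot(p-q)\},\]
and by convexity it equals $G(s,x,p)$ for $p\in Q$. All spatial sub- and supergradients of $W$ lie in $Q$. So $W$ solves the Bellman equation, which proves \eqref{dpp}.

The first assertion is the case $T=0$, $\zeta=0$. For the second, take $T=\infty$ and $\zeta=0$. The argument above applies to any bounded $(R+1)$-Lipschitz stationary solution, and letting $S\to\infty$ identifies that solution with the infinite horizon value for $(\bar F,\bar L)$. To pass from $z$ to $z'$, and to obtain the third assertion, use \eqref{dpp} with $\zeta=(z'-z)/S$.
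\end{proof}

\section{Necessity of exponential decay}\label{s5}

\subsection{Preliminaries}

In this section $d=k=1$, $\lambda\ge0$ is fixed, and we only assume $A\in L^1\cap L^2$. We ask for much less than Theorem \ref{t1} provides. In particular, no convexity is required.

\begin{defi}
The slice $z=0$ is \emph{closed} if there is a continuous function $G(T,x,q)$, Lipschitz in $q$ on compact subsets of $(0,\infty)\times\R^2$, such that for every $g\in\cG$ the function $W=v_g(\cdot,\cdot,0)$ is a viscosity solution of $\partial_TW+\lambda W+G(T,x,\partial_xW)=0$ in $(0,\infty)\times\R$.
\end{defi}

We use the test problems
\begin{equation}\label{test}
F=u+f(x,m),\qquad L=u^2/2,\qquad N=1,
\end{equation}
where $f\in C_c^\infty(\R^2)$ equals $\alpha x+\beta m$ near the origin, and $K$ is a symmetric interval so large that (H2) holds.

\begin{lem}\label{pos}
If the slice $z=0$ of problem \eqref{test} is closed, then the solution of $\dot r=\alpha r+\beta\cA r$, $r(0)=1$, is positive on $[0,\infty)$.
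\end{lem}

\begin{proof}
For $g=0$ the value is $0$, so $G(T,x,0)=0$. Fix $T_0>0$, and let $T<T_0$ and $g(x):=\delta\max(-1,\min(1,x))$ with $0<\delta\le1$. A control that does at least as well as $u=0$ satisfies $\int_0^Tu^2\le4\delta$. If $|x|$ and $\delta$ are small, every control with this bound keeps $(y,m)$ in the region where $f$ and $g$ are linear, and then
\[y(T)=r(T)x+\int_0^Tr(T-t)u(t)\,dt .\]
The resulting quadratic cost is minimized by $u(t)=-\delta e^{-\lambda(T-t)}r(T-t)$, which for small $\delta$ is admissible and satisfies the bound. Therefore
\[v_g(T,x,0)=\delta e^{-\lambda T}r(T)x-\delta^2\psi(T),\]
with $\psi\in C^1$ independent of $x$ and $\delta$. Insert this in the equation at a fixed small $x\ne0$, divide by $\delta$ and let $\delta\to0$. Since $G$ is Lipschitz in $q$ and vanishes at $q=0$, we get $|\dot r|\le M|r|$ on each compact subinterval of $(0,T_0)$, for some $M$. By Gronwall's lemma, $r$ cannot vanish.
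\end{proof}

\subsection{Characterization of the kernels}

Let $\hat f(\sigma):=\int_0^\infty e^{-\sigma t}f(t)\,dt$. We recall Landau's theorem \cite[Chapter II, \S5]{Wi}: if $f$ is eventually of one sign and $\hat f$ has a finite abscissa of convergence $\sigma_0$, then $\hat f$ has no holomorphic extension to a neighbourhood of $\sigma_0$.

\begin{thm}\label{t3}
Let $A\in L^1\cap L^2$ be scalar and $A_\eps(s):=\eps^{-1}A(s/\eps)$. Each of the following properties implies the next.
\begin{enumerate}
\item[\rm(i)] $\int_0^\infty e^{\theta s}|A(s)|\,ds<\infty$ for some $\theta>0$.
\item[\rm(ii)] For every problem satisfying {\rm(H1)--(H2)} in which $F$ does not depend on $m$ for large $|x|$, the slice $z=0$ for the kernel $A_\eps$ is closed when $\eps$ is small enough.
\item[\rm(iii)] $\hat A$ extends holomorphically to a neighbourhood of $0$.
\end{enumerate}
If $A$ is eventually of one sign, the three properties are equivalent.
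\end{thm}

\begin{proof}
Under (i), $A_\eps$ satisfies (H3) with $\eps/\theta$ in place of $\eps$ and a fixed $a$. So (ii) follows from Theorem \ref{t1} and Proposition \ref{convex} in case (b). If $A$ is eventually of one sign, (iii) implies (i) by Landau's theorem.

Assume (ii). We use the two problems \eqref{test} with linear parts $-x\pm(m-\hat A(0)x)$. For small $\eps$, the corresponding functions $r_\pm$ of Lemma \ref{pos} are positive. They grow at most exponentially, and for large $\sigma$
\[\hat r_\pm(\sigma)=\frac1{D_\pm(\sigma)},\qquad D_\pm(\sigma):=\sigma+1\mp\big(\hat A(\eps\sigma)-\hat A(0)\big).\]
Since $\hat A$ is bounded and continuous on $[0,\infty)$, we may fix $\eps$ so small that also $D_\pm>0$ on $[0,\infty)$. By Landau's theorem, $\hat r_\pm=1/D_\pm$ for all $\sigma>0$. Letting $\sigma\to0$ shows that $r_+$ and $r_-$ are probability densities.

Let $\varphi:=r_+*r_-$. Since $D_++D_-=2(\sigma+1)$ and $\varphi(0)=0$, we have $\dot\varphi+\varphi=\frac12(r_++r_-)$. Set $U(t):=\int_t^\infty\varphi$ and $U_\pm(t):=\int_t^\infty r_\pm$. Integrating from $0$ to $t$ gives
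\[-\dot U=U-\tfrac12(U_++U_-).\]
On the other hand, positivity gives $\int_0^t\varphi\le\int_0^tr_+\int_0^tr_-$, so that for large $t$
\[U\ge U_++U_--U_+U_-\ge\tfrac34(U_++U_-).\]
Hence $-\dot U\ge U/3$ for large $t$, and $U_+(t)=O(e^{-t/3})$. It follows that $\hat r_+$ is holomorphic for $\operatorname{Re}\sigma>-1/3$. As $\hat r_+(0)=1$, the function $D_+=1/\hat r_+$ extends holomorphically near $0$. This proves (iii).
\end{proof}

In particular, property (ii) fails for $A(s)=(1+s)^{-n}$ with $n>1$, and for $A(s)=e^{-\sqrt s}$.

\section{Variants and concluding remarks}\label{s6}

\subsection{A pointwise delay}

Our constants depend on $A$ only through (H3). This allows us to treat
\[\dot y(t)=F(y(t),u(t),y(t-\eps)),\]
for which $\cA y(t)=y(t-\eps)\one_{t\ge\eps}$, $\Gamma z(t)=z(\eps-t)\one_{t<\eps}$ and $\cA^*f(t)=e^{-\lambda\eps}f(t+\eps)\one_{t<T-\eps}$. The contraction in Proposition \ref{cauchy} still gives a unique solution of \eqref{ext}, together with \eqref{hor}. We define $\cH$, $\Phi$ and $G$ by the same formulas. Now $\cH$ may jump at $T=\eps$.

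\begin{prop}
Assume {\rm(H1)--(H2)} and $\eps\le\eps_0$, where $\eps_0$ and $c$ correspond to $a=e$. Then \eqref{dpp} holds for the pointwise delay, for all continuous $z,\zeta\in L^2$ with $\|\zeta\|_{L^2}\le c/\sqrt\eps$.
\end{prop}

\begin{proof}
For $n>1/\eps$, the kernels $A_n:=n\one_{(\eps-1/n,\eps)}I$ fall under case (a). Along paths with a given Lipschitz constant and a given continuous past, the corresponding memory terms differ from $y(t-\eps)$ by a uniform $o(1)$, except for $t\in[\eps-1/n,\eps]$. Since $F$ is bounded, Gronwall's lemma shows that the value functions converge, uniformly in $x$.

For a finite horizon and fixed initial data, the solutions $Y_n$ of \eqref{ext} are equi-Lipschitz. Along a uniformly convergent subsequence, $w_n$ converges at every $t\ne\eps$. Also $\cA_n^*\to\cA^*$ strongly in $L^1$. So the limit solves \eqref{ext} for the pointwise delay, and by uniqueness the whole sequence converges. Thus $G_n(s,\cdot,\cdot)\to G(s,\cdot,\cdot)$ pointwise whenever $T+s\ne\eps$. This remains true for $T=\infty$, because \eqref{hor} is uniform in $n$.

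By Proposition \ref{convex}, the convergence holds in $C^1_{\rm loc}$ with respect to $(x,q)$, with uniform bounds. Dominated convergence in time and Gronwall's lemma now allow us to pass to the limit in \eqref{dpp}, uniformly in $q(\cdot)$.
\end{proof}

\subsection{Limits of the reduction}

The smallness of $\eps$ cannot be dropped, even for the exponential kernel $\eps^{-1}e^{-s/\eps}$. With $\alpha=0$ and $\beta=-1$, the function $r$ of Lemma \ref{pos} solves $\eps\ddot r+\dot r+r=0$, and so vanishes if $\eps>1/4$. The slice is then not closed, although the reduction of \cite{CT}, which uses one more variable, remains available.

We have left two questions open. For oscillating kernels, we do not know where property (ii) of Theorem \ref{t3} lies between (i) and (iii). Nor do we know whether a version of \eqref{dpp} holds for the sum of a slowly decaying exponential kernel and a short kernel. The exponential part can be absorbed into the state, but the Hamiltonian is then no longer uniformly convex, and the proof of Proposition \ref{convex} does not apply.

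\end{document}
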